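# A logarithmic regularization error for minimum effort control of the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract** The $L^2$-regularization of a minimum effort problem for the wave equation is known to cause an error $o(\beta)$ in the cost functional. It is shown that no higher power of $\beta$ can be obtained in general, even for constant data and analytic geometry. The domain is a large planar annulus, and the control and observation regions are discs hidden from each other by the inner circle. For zero initial state, desired state $1$, and final times slightly above the travel time between the discs, the error is asymptotic to a multiple of $\beta/\log^3(1/\beta)$ in the cost and of $1/\log^2(1/\beta)$ in the $L^1$-norm of the control. The constants involve the first zero of the Airy function. The same expressions are asymptotic lower bounds for every final time above the travel time, provided the optimal residual is continuous and nonzero at one distinguished point. For final times slightly above the travel time, $C^\infty$ desired states are constructed for which the controls converge arbitrarily slowly.

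**Keywords** Optimal control · wave equation · minimum effort · regularization error · diffraction

## 1 Introduction

This paper is concerned with lower bounds for the regularization error in minimum effort control of waves. Let $\Omega\subset\mathbb R^2$ be a bounded domain, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. For $\beta\ge0$ we study

$$
\begin{cases}
\displaystyle\min_{y,u,c}\ J(y,c)+\frac{\beta c}{2}\|u\|_{L^2(Q)}^2,\qquad J(y,c)=\frac12\|\chi_{\omega_o}y-z\|^2_{L^2(Q)}+\frac\alpha2c^2,\quad\text{s.t.}\\[2mm]
y_{tt}-\Delta y=c\,\chi_{\omega_c}u\ \text{ in }Q,\qquad (y,y_t)(0)=y_0,\qquad y=0\ \text{ on }\Sigma,\\[1mm]
\|u\|_{L^\infty(Q)}\le1,\qquad c\ge0,
\end{cases}\tag{$P_\beta$}
$$

where $\alpha>0$, $z\in L^2(Q)$, $y_0\in H_0^1(\Omega)\times L^2(\Omega)$, and $\omega_c,\omega_o\subset\Omega$ are the regions of control and observation. For $\beta=0$ this is a tracking problem in which the $L^\infty$-norm of the force $cu$ is penalized. We write $(y^*,u^*,c^*)$ and $(y_\beta,u_\beta,c_\beta)$ for solutions of $(P_0)$ and $(P_\beta)$.

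Kröner and Kunisch [7] introduced $(P_\beta)$ in order to apply a semi-smooth Newton method, following the work of Clason, Ito, and Kunisch [2] on elliptic equations. If $(P_0)$ has a unique solution, they prove that $u_\beta\to u^*$ in $L^q(Q)$, $q<\infty$, and that

$$
E(\beta):=J(y_\beta,c_\beta)-J(y^*,c^*)=o(\beta),\tag{1.1}
$$

see [7, Theorem 4.1, Corollary 4.1]. We ask whether regular data lead to better estimates.

For problems with fixed control bounds, algebraic rates are available under source conditions and under the condition $\operatorname{meas}\{|p|\le\varepsilon\}\le C\varepsilon^\kappa$ on the adjoint state. We refer to Wachsmuth and Wachsmuth [12, 13] and von Daniels [3], where the necessity of these conditions is also discussed. They are conditions on the unknown solution, and they leave open what happens for given smooth data. Arbitrarily slow convergence for general data is a familiar feature of ill-posed problems, see Schock [11]. Christof [1] constructs a desired state for which a parabolic bang-bang control switches infinitely often. We are not aware of an earlier example for the wave equation in which smooth data exclude every algebraic rate.

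We take for $\Omega$ a large annulus and for $\omega_c,\omega_o$ two discs which are hidden from each other by the inner circle. Let $\ell$ be their distance within $\Omega$. Our main result, Theorem 5.2, concerns $z\equiv1$ and $y_0=0$. For every $\alpha>0$ and all $T>\ell$ sufficiently close to $\ell$ it states that

$$
E(\beta)\sim c^*M\,\frac{\beta}{\log^3(1/\beta)},\qquad \|u_\beta-u^*\|^q_{L^q(Q)}\sim\frac{M}{\log^2(1/\beta)},\qquad 1\le q<\infty,
$$

with an explicit geometric constant $M>0$. Thus analyticity of the data does not allow (1.1) to be replaced by $O(\beta^{1+\varepsilon})$, or even by $o(\beta/\log^3(1/\beta))$. The lower bounds persist for all $T>\ell$ and all data under a local sign condition on the residual (Theorem 5.1). Further, (1.1) can always be strengthened to $\int_0^\beta E(b)b^{-2}\,db\to0$ (Lemma 4.1). For $T$ close to $\ell$ and $z\in C^\infty(\overline Q)$, neither this statement nor the convergence of the controls admits any rate (Theorem 6.1).

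The cause is diffraction. At time $s$ behind a front which has crept along a convex obstacle, a wave has size $\exp(-B/\sqrt s)$. This goes back to Friedlander [4]. See also Keller, Rubinow, and Goldstein [6] for the underlying zeros of Hankel functions, and Popov [10], Lebeau [8], and Hargé and Lebeau [5] for general obstacles. The form of the front is therefore not new. We need positivity of the kernel and uniform asymptotics of its logarithmic derivative, and we include a proof of both.

Disjoint regions of control and observation also occur in [7, Example 7.3]. In this situation part of the control has no influence on the cost. We set that part to zero, in analogy to [7, Remark 3.2], and with this convention the solutions in Theorems 5.2 and 6.1 are unique. No claim is made for the case $\omega_c\subset\omega_o$.

Section 2 fixes the geometry. Sections 3 and 4 treat the problems $(P_0)$ and $(P_\beta)$. Section 5 contains the logarithmic error laws and Section 6 the construction of smooth desired states. The wave kernel is analyzed in the appendix.

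## 2 Preliminaries

Let $\Omega=\{1<|x|<R\}$. For points $x,x'$ with polar coordinates $(\rho,\theta)$ and $(\rho',\theta')$ we set

$$
\psi(\rho)=\sqrt{\rho^2-1}-\arccos\frac1\rho,\qquad d(x,x')=\theta-\theta'+\psi(\rho)+\psi(\rho'),
$$
$$
\varphi(x,x')=\theta-\theta'-\arccos\frac1\rho-\arccos\frac1{\rho'} .
$$

If $0<\theta-\theta'<\pi$ and $\varphi>0$, the shortest path from $x$ to $x'$ in $\overline\Omega$ has length $d$ and follows the unit circle along an arc of length $\varphi$. The following assumption is in force throughout.

**(G)** The sets $\omega_c,\omega_o$ are open discs with closures in $\Omega$. On $\overline\omega_c\times\overline\omega_o$ we have $0<\theta-\theta'<\pi$, $\varphi>0$, and $R>\max(\rho,\rho')+\max d+1$.

For example, one can take $R=5$ and the discs of radius $0.1$ centered at $(\rho,\theta)=(1.2,2)$ and $(1.2,0)$.

The function $\psi(\rho')-\theta'$ has a unit gradient, and its gradient lines are straight. It therefore attains its minimum over $\overline\omega_o$ at a single point $x^\circ$. We define

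$$
D(x)=d(x,x^\circ)=\min_{x'\in\overline\omega_o}d(x,x'),\qquad \ell=\min_{x\in\overline\omega_c}D(x),
$$

and assume $T>\ell$. On $Q_c=(0,T)\times\omega_c$ we often replace $t$ by the coordinate

$$
s=T-t-D(x).
$$

By finite speed of propagation, only the control on $\mathcal V=\{(t,x)\in Q_c: s>0\}$ affects the state on $Q_o=(0,T)\times\omega_o$.

Let $-a=-2.338\ldots$ be the first zero of the Airy function $\operatorname{Ai}$. We set

$$
B(x,x')=\Big(\frac{2a^3}{27}\varphi(x,x')^3\Big)^{1/2},\qquad B(x)=B(x,x^\circ),\qquad M=\int_{\{x\in\omega_c:\,D(x)<T\}}B(x)^2\,dx>0.\tag{2.1}
$$

The symbols $C$ and $c_0$ stand for positive constants which may change from line to line.

Let the numbers $B_\iota$ lie in a compact subset of $(0,\infty)$. A family of functions $f_\iota\in C^1(-\infty,\delta_0)$ is called *flat of type $B_\iota$* if $f_\iota=0$ for $s\le0$, $f_\iota>0$ on $(0,\delta_0)$, and, uniformly in $\iota$,

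$$
\sqrt s\,\log f_\iota(s)\to-B_\iota,\qquad 2s^{3/2}\frac{f_\iota'(s)}{f_\iota(s)}\to B_\iota\qquad (s\downarrow0).\tag{2.2}
$$

**Lemma 2.1** *Let $f_\iota$ be flat of type $B_\iota$, let $\nu$ be a finite measure on the index set, and let $g_\iota\ge0$. Assume that $\nu\{g_\iota\le\varepsilon\}\ge c_0\varepsilon^3$ for small $\varepsilon$, and that $B_\iota\to B$ uniformly as $g_\iota\to0$. Then $f(s)=\int f_\iota(s-g_\iota)\,d\nu(\iota)$ is flat of type $B$. This holds uniformly in any parameter in which the assumptions are uniform.*

*Proof* Only indices with $g_\iota<s$ contribute, so $f(s)\le\exp(-(B-o(1))s^{-1/2})$. Fix $\varepsilon\in(0,1/4)$. The indices with $g_\iota\le\varepsilon s$ give

$$
f(s)\ge c_0(\varepsilon s)^3\exp\big(-(B+o(1))((1-\varepsilon)s)^{-1/2}\big).
$$

Those with $g_\iota\ge2\varepsilon s$ contribute at most $\exp(-(B-o(1))((1-2\varepsilon)s)^{-1/2})$ to $f$ and to $f'$, which is exponentially smaller. For $g_\iota<2\varepsilon s$, the quotient $f_\iota'/f_\iota$ at $s-g_\iota$ equals $B/(2s^{3/2})$ up to a factor $1+O(\varepsilon)+o(1)$. Now let $s\to0$ and then $\varepsilon\to0$. $\square$

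## 3 The minimum effort problem in the shadow

In this section we state the optimality system for $(P_0)$ and describe the adjoint state near the front $s=0$.

Let $S:L^2(Q_c)\to L^2(Q_o)$ be the solution operator of the wave equation with zero initial data. Let $\bar z$ be the difference of $z$ and the uncontrolled state on $Q_o$. Controls are extended by zero outside $Q_c$. Up to an additive constant the cost is

$$
J(u,c)=\tfrac12\|cSu-\bar z\|^2+\tfrac\alpha2c^2,
$$

where $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2$. In the variables $(v,c)=(cu,c)$ the problem is convex, and the cost is strictly convex in $(Sv,c)$. Hence $c^*$, the residual $r^*=\bar z-c^*Su^*$, and the adjoint state $p=S^*r^*$ are unique. From now on $u^*$ is the optimal control of least $L^2$-norm. It vanishes outside $\mathcal V$.

**Lemma 3.1** *An admissible pair $(u^*,c^*)$ is optimal if and only if the associated adjoint state satisfies*

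$$
pu^*=|p|\ \text{ a.e.},\qquad \alpha c^*=\|p\|_{L^1(Q_c)}.\tag{3.1}
$$

*In this case every admissible $(u,c)$ satisfies*

$$
J(u,c)-J(u^*,c^*)=\tfrac12\|S(cu-c^*u^*)\|^2+\tfrac\alpha2(c-c^*)^2+c\int_{Q_c}(|p|-pu).\tag{3.2}
$$

*Proof* If $c^*>0$, necessity follows by varying $u$ and $c$. If $c^*=0$, variation in the directions $(v,c)=(u,1)$ gives $p=0$. Expanding the squares and inserting (3.1) yields (3.2), and hence sufficiency. $\square$

The proof of the next lemma is given in the appendix.

**Lemma 3.2** *There are $\delta\in(0,1)$ and open discs $X_c\supset\overline\omega_c$, $X_o\supset\overline\omega_o$ with the following property. On the set*

$$
\{(\tau,x,x')\in\mathbb R\times X_c\times X_o:\ \tau<d(x,x')+\delta\}
$$

*the forward fundamental solution of the Dirichlet wave equation in $\Omega$ is a continuous function $k(\tau,x,x')$ with bounded $\tau$-derivatives of every order. The family $s\mapsto k(d(x,x')+s,x,x')$ is flat of type $B(x,x')$ and positive on $(0,\delta)$.*

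Consequently, for $s<\min(\delta,T)$,

$$
(S^*r)(s,x)=\int_0^T\!\!\int_{\omega_o}k(D(x)+s-\tau,x,x')\,r(T-\tau,x')\,dx'\,d\tau .\tag{3.3}
$$

We will use the following condition on the residual.

**(R)** In a neighborhood of $(T,x^\circ)$ in $Q_o$, one of the functions $\pm r^*$ lies a.e. between two positive constants.

It holds if $r^*$ is continuous and nonzero at $(T,x^\circ)$. Since the signs of all data can be reversed, we assume that the sign in (R) is positive. Let

$$
k^*(t,x)=\sup_{(t',x')\in Q_o}k(t'-t,x,x').
$$

**Lemma 3.3** *Under (R) we have $c^*>0$, and the family $p(\cdot,x)$, $x\in\omega_c$, is flat of type $B(x)$. There is $s_1\in(0,\delta)$ such that $p>0$, $\partial_sp>0$, $u^*=1$ and $k^*\le p^{3/4}$ for $0<s<s_1$.*

*Proof* We apply Lemma 2.1 to (3.3) with

$$
\iota=(\tau,x'),\qquad g_\iota=\tau+d(x,x')-D(x),\qquad d\nu=r^*(T-\tau,x')\,d\tau\,dx'.
$$

As $g_\iota\to0$ we have $\iota\to(0,x^\circ)$, uniformly in $x$. For small $s$, therefore, only the neighborhood from (R) contributes, and $B(x,x')\to B(x)$. Since $\omega_o$ is a disc and $d$ is Lipschitz, $\nu\{g_\iota\le\varepsilon\}\ge c_0\varepsilon^3$. This proves flatness, and (3.1) gives $c^*>0$ and $u^*=1$ for small $s>0$. The same localization shows that $k^*\le\exp(-(B(x)-o(1))/\sqrt s)=p^{1-o(1)}$. $\square$

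## 4 The regularized minimum effort problem

This section is independent of the geometry. We assume $c^*>0$ and set

$$
N(\beta)=\tfrac12c_\beta\|u_\beta\|^2,\qquad N(0)=\tfrac12c^*\|u^*\|^2 .
$$

Comparison with $(u^*,c^*)$ gives $E(\beta)+\beta N(\beta)\le\beta N(0)$. Let $r_\beta=\bar z-c_\beta Su_\beta$. Then (3.2) implies

$$
\|r_\beta-r^*\|+|c_\beta-c^*|\le C\sqrt\beta .\tag{4.1}
$$

In particular $c_\beta>0$ for small $\beta$, and only such $\beta$ are considered below. The penalty $\beta\|v\|^2/(2c)$ is jointly convex in $(v,c)$ and strictly convex in $v$, so $(u_\beta,c_\beta)$ is unique. With $p_\beta=S^*r_\beta$ the optimality conditions are, cf. [7, Section 4],

$$
u_\beta=\max\{-1,\min\{1,p_\beta/\beta\}\},\qquad \alpha c_\beta=(p_\beta,u_\beta)-\tfrac\beta2\|u_\beta\|^2 .\tag{4.2}
$$

The next lemma recovers (1.1) without a uniqueness assumption and adds an integrated form of it.

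**Lemma 4.1** *As $\beta\to0$ we have $u_\beta\to u^*$ in $L^2(Q)$ and $E(\beta)=o(\beta)$. Moreover,*

$$
\overline E(\beta):=\int_0^\beta\frac{E(b)}{b^2}\,db=N(0)-N(\beta)-\frac{E(\beta)}\beta\ \longrightarrow\ 0,\tag{4.3}
$$

*and every admissible $(u,c)$ satisfies*

$$
\overline E(\beta)\ge N(0)-\frac c2\|u\|^2-\frac{J(u,c)-J(u^*,c^*)}{\beta}.\tag{4.4}
$$

*Proof* By (4.1), every weak limit point of $u_\beta$ is optimal for $(P_0)$, and $\limsup\|u_\beta\|\le\|u^*\|$. Since $u^*$ has least norm, $u_\beta\to u^*$ strongly. Hence $0\le E(\beta)/\beta\le N(0)-N(\beta)\to0$.

The optimal value $V(\beta)=V(0)+E(\beta)+\beta N(\beta)$ of $(P_\beta)$ is an infimum of affine functions of $\beta$. It is therefore concave, with $V'=N$ a.e. The quotient $(V(\beta)-V(0))/\beta$ tends to $N(0)$ as $\beta\to0$, and its derivative is $-E(\beta)/\beta^2$. Integration gives $\overline E(\beta)=N(0)-(V(\beta)-V(0))/\beta$, which implies (4.3) and (4.4). $\square$

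**Lemma 4.2** *We have $\|r_\beta-r^*\|+|c_\beta-c^*|\le C\big(\|S(u_\beta-u^*)\|+\beta\big)$.*

*Proof* Let $X=\|r_\beta-r^*\|^2+\alpha(c_\beta-c^*)^2$. The first term equals $(p-p_\beta,c_\beta u_\beta-c^*u^*)$. By (3.1) and (4.2),

$$
\alpha(c_\beta-c^*)=(p_\beta,u_\beta)-(p,u^*)-\tfrac\beta2\|u_\beta\|^2 .
$$

Writing $c_\beta u_\beta-c^*u^*=c^*(u_\beta-u^*)+(c_\beta-c^*)u_\beta$, we obtain

$$
X=c^*\big(r^*-r_\beta,S(u_\beta-u^*)\big)+(c_\beta-c^*)\Big[\big(r^*,S(u_\beta-u^*)\big)-\tfrac\beta2\|u_\beta\|^2\Big].
$$

The right-hand side is at most $C\sqrt X\,(\|S(u_\beta-u^*)\|+\beta)$. $\square$

## 5 The logarithmic error law

In this section we first compute the error produced in a thin layer behind the front. We then show that for constant data the remaining error is of lower order. Let $\Lambda=\log(1/\beta)$ and

$$
Z_\beta=\{(t,x)\in Q_c:\ 0<s<s_1,\ p<3\beta\}.
$$

**Lemma 5.1** *Assume (R) and let $1\le q<\infty$. Then, as $\beta\to0$,*

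$$
\int_{Z_\beta}p\,(1-u_\beta)\sim\frac{M\beta}{\Lambda^3},\qquad \int_{Z_\beta}|1-u_\beta|^q\sim\frac M{\Lambda^2}.
$$

*Proof* By Lemma 3.3 and (4.1), on $Z_\beta$ we have $|p_\beta-p|\le Ck^*\|r_\beta-r^*\|\le C\beta^{5/4}$. Hence (4.2) gives

$$
1-u_\beta=(1-p/\beta)_++O(\beta^{1/4})\quad\text{on }Z_\beta .
$$

The remainder contributes $O(\beta^{5/4})$ to the first integral and $O(\beta^{1/4})$ to the second, so it can be dropped.

Fix $x\in\omega_c$. For small $\varepsilon$ let $s(\varepsilon)\in(0,s_1)$ be the point at which $p(s,x)=\varepsilon$. By (2.2), uniformly in $x$ as $\varepsilon\to0$,

$$
s(\varepsilon)\sim\frac{B(x)^2}{\log^2(1/\varepsilon)},\qquad \frac{p}{\partial_sp}(s(\varepsilon),x)\sim\frac{2B(x)^2}{\log^3(1/\varepsilon)} .
$$

The substitution $p=\beta\eta$ and dominated convergence yield

$$
\int_0^{s(\beta)}p\Big(1-\frac p\beta\Big)ds=(1+o(1))\,\beta\int_0^1\frac{2B(x)^2(1-\eta)}{(\Lambda+|\log\eta|)^3}\,d\eta\sim\frac{\beta B(x)^2}{\Lambda^3}.
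$$

Further, $\int_0^{s(\beta)}(1-p/\beta)^q\,ds$ lies between $(1-1/\Lambda)^q\,s(\beta/\Lambda)$ and $s(\beta)$. Both bounds are asymptotic to $B(x)^2/\Lambda^2$.

It remains to impose $t>0$, that is, $s<T-D(x)$. This removes the points with $D(x)\ge T$. For every other $x$ it is no restriction once $\beta$ is small. Dominated convergence in $x$ and (2.1) complete the proof. $\square$

**Theorem 5.1** *Assume (G). Let $\alpha>0$ and $T>\ell$, and let the data $z,y_0$ be such that (R) holds. Then, for $1\le q<\infty$,*

$$
\liminf_{\beta\to0}\frac{\log^3(1/\beta)}{\beta}\,E(\beta)\ge c^*M>0,\qquad \liminf_{\beta\to0}\ \log^2(1/\beta)\,\|u_\beta-u^*\|_{L^q(Q)}^q\ge M .
$$

*Proof* All terms on the right of (3.2) are nonnegative, and so is the integrand $|p|-pu_\beta$. Hence $E(\beta)\ge c_\beta\int_{Z_\beta}p(1-u_\beta)$. Since $c_\beta\to c^*$ and $u^*=1$ on $Z_\beta$, both claims follow from Lemma 5.1. $\square$

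*Remark 5.1* Data satisfying (R) exist for every $T>\ell$. Choose $r\in C(\overline Q_o)$ with $r(T,x^\circ)\ne0$, and set $u=\operatorname{sgn}(S^*r)$, $c=\|S^*r\|_{L^1}/\alpha$ and $\bar z=r+cSu$. Then $r^*=r$ by Lemma 3.1.

We now come to the main result.

**Theorem 5.2** *Assume (G), and let $z\equiv1$, $y_0=0$ and $\alpha>0$. There is $T_0>\ell$ such that the following holds for every $T\in(\ell,T_0)$. We have $c^*>0$, and $u^*=\chi_{\mathcal V}$ is the only optimal control vanishing outside $\mathcal V$. As $\beta\to0$,*

$$
J(y_\beta,c_\beta)-J(y^*,c^*)\sim c^*M\,\frac{\beta}{\log^3(1/\beta)},\qquad \|u_\beta-u^*\|_{L^q(Q)}^q\sim\frac{M}{\log^2(1/\beta)}\quad(1\le q<\infty),
$$

*where*

$$
M=\frac{2a^3}{27}\int_{\{x\in\omega_c:\,D(x)<T\}}\varphi(x,x^\circ)^3\,dx .
$$

*Proof* We take $T_0<\ell+\delta$, so that $S$ has the nonnegative kernel $k$ on all of $Q_c\times Q_o$. Comparison with $c=0$ shows that $c^*$ and $c_\beta$ are at most $((\ell+1)\operatorname{meas}(\omega_o)/\alpha)^{1/2}$. By Lemma 3.2, $\sup k^*\to0$ as $T\downarrow\ell$. We can therefore choose $T_0$, independently of $\beta$, such that

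$$
\tfrac12\le r^*\le\tfrac32,\qquad \tfrac12\le r_\beta\le\tfrac32\qquad\text{on }Q_o .
$$

In particular (R) holds. By the positivity of $k$ we have $p>0$ on $\mathcal V$, and (3.1) gives the statements on $c^*$ and $u^*$. Positivity also gives $p_\beta\ge p/3$ and $p\ge\frac12S^*1$.

The function $S^*1$ is nondecreasing in $s$ and bounded away from zero for $s\ge s_1$. For small $\beta$ we thus have $p\ge3\beta$ on $\mathcal V\setminus Z_\beta$, and hence $u_\beta=1$ there. Outside $\mathcal V$ we have $p_\beta=0$ and $u_\beta=0$. So $u_\beta-u^*$ vanishes outside $Z_\beta$, and the asymptotics of the control error follow from Lemma 5.1.

On $Z_\beta$ we have $k^*\le(3\beta)^{3/4}$, and therefore $\|S(u_\beta-u^*)\|\le C\beta^{3/4}$. By Lemma 4.2, the two quadratic terms in (3.2) are $O(\beta^{3/2})$. Consequently

$$
E(\beta)=c_\beta\int_{Z_\beta}p\,(1-u_\beta)+O(\beta^{3/2}),
$$

and Lemma 5.1 applies again. $\square$

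*Remark 5.2* Consider the setting of Theorem 5.2 and the path-following rule $\beta_n=\kappa^n\beta_0$, $0<\kappa<1$, used in [7, Algorithm 5.1]. Even if every subproblem is solved exactly, the $L^1$-error of the control after $n$ steps is asymptotic to $M/(n\log\kappa)^2$. The observed state gives no warning of this, since the proof shows that its error is $O(\beta_n^{3/4})$.

## 6 Smooth desired states

In this section we show that the convergence of the controls and the convergence in (4.3) cannot be quantified on the class of smooth data.

**Theorem 6.1** *Assume (G), and let $\alpha>0$, $y_0=0$ and $\ell<T<\ell+\delta$. Let $m$ be any positive function with $m(\beta)\to0$ as $\beta\to0$. Then there is $z\in C^\infty(\overline Q)$ such that $c^*>0$, the optimal control is unique and bang-bang on $\mathcal V$, and*

$$
\int_0^\beta\frac{E(b)}{b^2}\,db\ge m(\beta),\qquad\|u_\beta-u^*\|_{L^2(Q)}\ge m(\beta)
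$$

*for all sufficiently small $\beta$.*

*Proof* By (4.1) and (4.3), $\overline E(\beta)\le C(\|u_\beta-u^*\|+\sqrt\beta)$. It therefore suffices to achieve $\overline E\ge c_0\tilde m$ for small $\beta$, where $\tilde m=\sqrt m+\beta^{1/4}$.

*The partition.* Let $h=T-\ell$. Choose $\beta_n\downarrow0$ with $\tilde m\le2^{-n}h$ on $(0,\beta_n]$. For $n=0,1,\ldots$ divide $[2^{-n-1}h,2^{-n}h]$ into equal parts of length at most $2^{-n}h\sqrt{\beta_{n+1}}$, and no longer than those of the preceding interval. This gives points $h=\sigma_0>\sigma_1>\cdots\to0$ with nonincreasing gaps $g_j=\sigma_{j-1}-\sigma_j$.

*The residual.* For $j\ge1$ let $r_j(t,x')=\zeta(T-t-\sigma_j)$, where $\zeta(\tau)=e^{-1/\tau}$ for $\tau>0$ and $\zeta(\tau)=0$ otherwise. By (3.3), the functions $P_j=S^*r_j$ are continuous on $\overline Q_c$ and bounded by a common constant $C_0$. They vanish for $s\le\sigma_j$ and are positive for $s>\sigma_j$.

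Let $\pi_j>0$ be the minimum of $P_j$ on $\{s\ge\sigma_j+2^{-j}g_j\}$. Choose $\bar\varepsilon_j>0$ successively with

$$
\bar\varepsilon_j\le g_j^2,\qquad \bar\varepsilon_{j+1}\le\bar\varepsilon_j\min\{1/2,\ \pi_j/(8C_0)\}.
$$

For $\varepsilon_j\in[\bar\varepsilon_j/2,\bar\varepsilon_j]$ we set

$$
r=\sum_{j\ge1}(-1)^j\varepsilon_jr_j\in C^\infty(\overline Q_o),\qquad p=S^*r.
$$

For $s\le\sigma_{j-1}$ the terms with index below $j$ do not contribute to $p$. Hence

$$
\operatorname{sgn}p=(-1)^j\ \text{ for }\sigma_j+2^{-j}g_j\le s\le\sigma_{j-1},\qquad |p|\le2C_0g_{j+1}^2\ \text{ for }s\le\sigma_j .\tag{6.1}
$$

If the $\varepsilon_j$ are drawn independently and uniformly, $p$ vanishes at a given point of $\mathcal V$ with probability zero. By Fubini's theorem we can fix them such that $p\ne0$ a.e. on $\mathcal V$.

*The desired state.* Set $u^*=\operatorname{sgn}p$, $c^*=\|p\|_{L^1}/\alpha>0$, and $z=r+c^*Su^*$ on $Q_o$. By Lemma 3.1 this pair is optimal, and the control is unique on $\mathcal V$.

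By Lemma 3.2, the wave generated by $u^*$ has bounded time derivatives of all orders on $[0,T]$ times a neighborhood of $\overline\omega_o$. It solves $\Delta y=y_{tt}$ there, so it is smooth by interior elliptic regularity. Thus $z$ extends to a function in $C^\infty(\overline Q)$.

*The error.* Let $w$ be the restriction of $u^*$ to $\{0<s<\sigma_j\}$. For $\sigma_j\le h/2$ this set has measure at least $c_0\sigma_j$. By (6.1) and the estimate for alternating series, the primitive of $w$ with respect to $s$ is bounded by

$$
g_{j+1}+2\sum_{i>j}2^{-i}g_i\le3g_{j+1}.
$$

Since $k$ and $\partial_\tau k$ are bounded, integration by parts in $s$ gives $\|Sw\|\le Cg_{j+1}$. We insert $(u^*-w,c^*)$ in (4.4). With (3.2) and (6.1) we obtain

$$
\overline E(\beta)\ge c_0\sigma_j-C\,g_{j+1}^2/\beta .
$$

For $\beta\in(\beta_{n+1},\beta_n]$ choose $j$ with $\sigma_j=2^{-n}h$. Then $g_{j+1}^2\le\beta\sigma_j^2$, and for large $n$

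$$
\overline E(\beta)\ge c_0\sigma_j-C\sigma_j^2\ge\tfrac12c_0\tilde m(\beta).\qquad\square
$$

*Remark 6.1* In particular, no estimate $E(\beta)=O(\beta\,m_1(\beta))$ with $\int_0^1m_1(b)\,db/b<\infty$ holds for all smooth desired states.

## 7 Appendix

The notation of this section is local. We use the following classical facts, see [9]. The Bessel function $K_\nu(w)$ is even and entire in $\nu$, and $K_\nu(w)\sim\sqrt{\pi/(2w)}\,e^{-w}$ as $w\to\infty$ in the right half-plane. For integer $\nu$ it has no zeros in that half-plane. The zeros of $\operatorname{Ai}(-\eta)$ are real and simple, and the first two are $a=2.338\ldots$ and $4.087\ldots$. Finally, $2\sqrt\pi\operatorname{Ai}(y)\sim y^{-1/4}e^{-2y^{3/2}/3}$ as $y\to+\infty$.

### 7.1 Bessel functions of complex order

Let $\operatorname{Re}\mu\ge0$, $\operatorname{Re}w>0$ and $w\notin\mu+(-\infty,0]$. With principal square roots we define

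$$
q=\frac{\sqrt{w-\mu}\sqrt{w+\mu}}{w},\qquad \xi(w,\mu)=wq-\mu\vartheta,\qquad f(w,\mu)=\sqrt{\frac{2w}\pi}\,e^{\pi\mu/2}K_{i\mu}(w).
$$

Here $\vartheta(w,\mu)$ is the continuous function with $\cos\vartheta=\mu/w$, $\sin\vartheta=q$ and $\vartheta\to\pi/2$ as $w\to+\infty$. For $\operatorname{Re}w>\operatorname{Re}\mu$ it is the principal value $\operatorname{Arccos}(\mu/w)$. We have

$$
\partial_w\xi=q,\qquad\partial_\mu\xi=-\vartheta,\qquad \partial_w^2f=\Big(q^2-\frac1{4w^2}\Big)f,
$$

and $f\sim e^{-\xi}$ as $w\to+\infty$. The next lemma is a variant of the Liouville–Green approximation [9, Chapter 6].

**Lemma 7.1** *Let $L\ge6$ and*

$$
0\le\operatorname{Re}\mu\le\operatorname{Re}w+3|w|^{1/3},\qquad\min\{\operatorname{Re}w,|w-\mu|\}\ge L|w|^{1/3}.
$$

*Then $f(w,\mu)=q^{-1/2}e^{-\xi}(1+O(L^{-3/2}))$ with an absolute constant.*

*Proof* Let $l=\min\{|w|,|w-\mu|,|w+\mu|\}$, so that $L|w|^{1/3}\le l\le|w|$. We work on the ray $w'=w+t$, $t\ge0$. Since $\operatorname{Re}(w-\mu)\ge-|w-\mu|/2$, each of $|w'|$ and $|w'\pm\mu|$ is at least $(l+t)/2$. Together with $\max|w'\pm\mu|\ge|w'|$ this gives

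$$
|q|^{-1}\le C(|w|/l)^{1/2},\qquad|\Phi|\le C(l+t)^{-2},\qquad\text{where }\Phi=q^{1/2}(q^{-1/2})''+\frac1{4w'^2}.
$$

Hence $\int|\Phi/q|\,dt\le C|w|^{1/2}l^{-3/2}\le CL^{-3/2}$.

Next we show that the negative part of $\operatorname{Re}q$ has a bounded integral over the ray. We have $q\to1$ at infinity, and $\operatorname{Re}q$ vanishes only on the segment $[-\mu,\mu]$. The ray meets this segment in at most one point $w_1$. If it does, then $|w_1-w|\le3|w|^{1/3}$ and $|\mu|\le2|w_1|\le3|w|$. On $[w,w_1]$ we thus have $|q'|=|\mu^2/(w'^3q)|\le C|w|^{-2/3}$, and so $|\operatorname{Re}q|\le C|w|^{-1/3}$. This proves the claim.

The function $q^{-1/2}e^{-\xi}g$ solves the differential equation for $f$ if

$$
g(w')=1-\int_{w'}^{\infty}\frac{\Phi(w'')}{2q(w'')}\Big(1-e^{2\xi(w')-2\xi(w'')}\Big)g(w'')\,dw'' .
$$

The exponential is bounded by the preceding claim. Successive approximation gives a solution with $|g-1|\le CL^{-3/2}$ and $g\to1$ at infinity. The behavior at infinity identifies $q^{-1/2}e^{-\xi}g$ with $f$. $\square$

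### 7.2 The creeping wave

From now on $\theta$ denotes the difference of the two angles. The parameters $(\rho,\rho',\theta)$ range over a compact set on which $\rho,\rho'>1$, $\theta<\pi$ and $\varphi>0$. All estimates are uniform on this set. For $\operatorname{Re}\lambda>0$ let

$$
\mathcal H(\lambda)=\frac1{2\pi}\sum_{j\in\mathbb Z}e^{ij\theta}\,\frac{K_j(\lambda\rho)K_j(\lambda\rho')}{K_j(\lambda)^2},\qquad F(\lambda)=e^{\lambda d}\mathcal H(\lambda),\qquad\kappa=2^{-1/3}a\varphi .
$$

The series converges geometrically and locally uniformly. So $F$ is holomorphic in $\lambda$, continuous in the parameters, and real for real $\lambda$.

**Lemma 7.2** *As $\operatorname{Re}\lambda/|\lambda|^{1/3}\to\infty$ we have $F(\lambda)\neq0$ and*

$$
\log|F(\lambda)|=-\kappa\operatorname{Re}\lambda^{1/3}+o(|\lambda|^{1/3}).
$$

*Moreover, $F(\lambda)>0$ for large real $\lambda$.*

*Proof* Set $\sigma=\operatorname{Re}\lambda$, $n=(\lambda/2)^{1/3}$ and $h=3\operatorname{Re}n$. Note that $\operatorname{Re}n\ge\frac{\sqrt3}2|n|$ and $h=o(\sigma)$. We write $\mu=\lambda+n\eta$ and study

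$$
\mathcal R_\rho(\mu)=\frac{K_{i\mu}(\lambda\rho)}{K_{i\mu}(\lambda)}=\frac{f(\rho\lambda,\mu)}{\sqrt\rho\,f(\lambda,\mu)}
$$

in the strip $0\le\operatorname{Re}\mu\le\sigma+h$. Lemma 7.1 applies to the numerator in the whole strip, with $L\to\infty$. It applies to the denominator with relative error at most $1/2$ if $|\eta|\ge A$, where $A\ge5$ is an absolute constant.

*Step 1: bounded $\eta$.* The function $y\mapsto n^{-1/2}f(\mu+ny,\mu)$ satisfies an equation $Y''=(y+o(1))Y$, locally uniformly in $y\in\mathbb C$. For large fixed $y>0$, Lemma 7.1 shows that it equals

$$
y^{-1/4}e^{-2y^{3/2}/3}\big(1+O(y^{-3/2})+o(1)\big).
$$

These functions therefore form a locally precompact family. Every limit solves the Airy equation, and its decay identifies it as $2\sqrt\pi\operatorname{Ai}(y)$. Taking $y=-\eta$ we get

$$
\mathcal A(\eta):=n^{-1/2}f(\lambda,\lambda+n\eta)\to2\sqrt\pi\operatorname{Ai}(-\eta)\tag{7.1}
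$$

locally uniformly in $\eta$. The right boundary of the strip crosses the real $\eta$-axis at $\eta=3$, between the first two zeros, and at an angle of at least $\pi/3$. By Hurwitz's theorem, $f(\lambda,\cdot)$ has exactly one zero in the strip. It is simple, it lies at $\eta_1=a+o(1)$, and $\eta_1$ is real if $\lambda$ is. On the part $|\eta|\le A$ of the line $\operatorname{Re}\mu=\sigma+h$, the function $|\mathcal A|$ is bounded below.

Taylor expansion gives $\xi(\rho\lambda,\mu)=\lambda\psi(\rho)-n\eta\arccos(1/\rho)+o(1)$. Hence, for bounded $\eta$,

$$
\mathcal R_\rho(\mu)=\frac{(1+o(1))\exp\big(-\lambda\psi(\rho)+n\eta\arccos(1/\rho)\big)}{(\rho^2-1)^{1/4}\,n^{1/2}\mathcal A(\eta)}.\tag{7.2}
$$

*Step 2: $|\eta|\ge A$.* Let $\mathcal E(\mu)=\xi(\rho\lambda,\mu)-\xi(\lambda,\mu)$. For $\operatorname{Re}\mu\le\sigma$ we have

$$
\mathcal E(\mu)=\int_1^\rho\sqrt{t\lambda-\mu}\sqrt{t\lambda+\mu}\,\frac{dt}t .
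$$

In the closed right half-plane, $\operatorname{Re}(\sqrt{w_1}\sqrt{w_2})\ge(\operatorname{Re}w_1\operatorname{Re}w_2)^{1/2}$. This follows from $\cos^2\frac{\gamma_1+\gamma_2}2\ge\cos\gamma_1\cos\gamma_2$ for the arguments $\gamma_1,\gamma_2$. So the real part of the product of the roots is at least $\sigma\sqrt{t^2-1}$. For $|\mu|\ge C|\lambda|$ it is also at least $|\mu|/2$. Thus

$$
\operatorname{Re}\mathcal E(\mu)\ge\sigma\psi(\rho)+c_0(|\mu|-C|\lambda|)_+\qquad(\operatorname{Re}\mu\le\sigma).
$$

If $\sigma<\operatorname{Re}\mu\le\sigma+h$, then $\operatorname{Im}\mu\ne\operatorname{Im}\lambda$, because $|\eta|\ge A$. We reach $\mu$ horizontally from a point $\mu_0$ with $\operatorname{Re}\mu_0=\sigma$. Since $|\partial_\mu\vartheta|=|w^2-\mu^2|^{-1/2}$, the functions $\vartheta(\lambda,\cdot)$ and $\vartheta(\rho\lambda,\cdot)$ vary by $O((h/|\lambda|)^{1/2})$ along the way. On this segment we therefore have

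$$
\operatorname{Re}\partial_\mu\mathcal E=-\Upsilon(\mu_0/\lambda)+o(1),\qquad\Upsilon(\zeta)=\operatorname{Re}\big[\operatorname{Arccos}(\zeta/\rho)-\operatorname{Arccos}\zeta\big].
$$

The function $\Upsilon$ is bounded and continuous on $\mathbb C$, and harmonic off the real axis. On the real axis it is nonpositive for $\zeta\le0$, increasing on $[0,1]$, and nonincreasing for $\zeta\ge1$. By the maximum principle, $\Upsilon\le\Upsilon(1)=\arccos(1/\rho)$.

Altogether, for $\mu$ in the strip with $|\eta|\ge A$,

$$
|\mathcal R_\rho(\mu)|\le(|\lambda|+|\mu|)^C\exp\Big(-\sigma\psi(\rho)+h\arccos\frac1\rho+o(h)-c_0(|\mu|-C|\lambda|)_+\Big).\tag{7.3}
$$

By (7.2), this bound also holds on the remaining part of the line $\operatorname{Re}\mu=\sigma+h$.

*Step 3: Watson's transformation [14].* Let $\Theta(\mu)=\cosh(\mu(\pi-\theta))/\sinh(\pi\mu)$. Its residue at $\mu=ij$ is $\cos(j\theta)/\pi$. The product $\mathcal R_\rho\mathcal R_{\rho'}$ is even, and it is holomorphic and exponentially decaying in $|\operatorname{Re}\mu|\le1$. Hence

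$$
\mathcal H(\lambda)=\frac1{2\pi i}\int_{\operatorname{Re}\mu=1}\Theta\,\mathcal R_\rho\mathcal R_{\rho'}\,d\mu .
$$

We move the contour to $\operatorname{Re}\mu=\sigma+h$. Since $\theta<\pi$, we have $\Theta=e^{-\mu\theta}(1+o(1))$ as $\operatorname{Re}\mu\to\infty$. By (7.3), the integral over the new line has modulus at most

$$
\exp\big(-\sigma d-(3\varphi+o(1))\operatorname{Re}n\big).
$$

One double pole is crossed. By (7.1) and (7.2), near this pole

$$
\Theta\,\mathcal R_\rho\mathcal R_{\rho'}\,d\mu=e^{-\lambda d-n\varphi\eta}\,\frac{U(\eta)}{(\eta-\eta_1)^2}\,d\eta .
$$

Here $U$ is holomorphic and uniformly bounded in a fixed neighborhood of $a$, and

$$
U(\eta_1)\to U_0=\frac{((\rho^2-1)(\rho'^2-1))^{-1/4}}{4\pi\operatorname{Ai}'(-a)^2}>0 .
$$

The pole contributes minus its residue, which is $e^{-\lambda d-n\varphi\eta_1}(n\varphi U(\eta_1)-U'(\eta_1))$. Since $a<3$, this term dominates, and

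$$
F(\lambda)=n\varphi U_0\,e^{-n\varphi\eta_1}(1+o(1)).
$$

All assertions follow. $\square$

Let $\Gamma(\sigma,L)$ be the curve $\operatorname{Re}\lambda=\max\{\sigma,L|\operatorname{Im}\lambda|^{1/3}\}$, oriented upwards. On it and to its right, $\operatorname{Re}\lambda/|\lambda|^{1/3}\ge\frac12\min\{\sigma^{2/3},L\}$. By Lemma 7.2 we can fix $L$ and $c_1>0$ such that $|F|\le\exp(-c_1|\lambda|^{1/3})$ on and to the right of $\Gamma=\Gamma(L^{3/2},L)$. For $s<\delta_1=c_1/(2L)$ we define

$$
H(s)=\frac1{2\pi i}\int_\Gamma e^{\lambda s}F(\lambda)\,d\lambda .
$$

**Lemma 7.3** *All derivatives of $H$ are uniformly bounded on $(-\infty,\delta_1)$. On a smaller interval, $H$ is flat of type $2(\kappa/3)^{3/2}=(2a^3\varphi^3/27)^{1/2}$.*

*Proof* The bounds follow from the decay of $F$. For $s\le0$ we close the contour to the right and obtain $H(s)=0$.

For large $|\lambda|$ with $|\arg\lambda|<\pi/3$, let $\log F$ be the branch which is real on the real axis. Lemma 7.2 and the interior estimates for harmonic functions give, for $|\arg\lambda|\le\pi/4$,

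$$
(\log F)'=-\frac\kappa3\lambda^{-2/3}(1+o(1)),\qquad(\log F)''=\frac{2\kappa}9\lambda^{-5/3}(1+o(1)).
$$

For small $s>0$, the equation $s+(\log F)'(\sigma_s)=0$ thus has a real solution $\sigma_s\sim(\kappa/(3s))^{3/2}$. We deform $\Gamma$ into $\Gamma(\sigma_s,s^{-1/2})$. This is allowed, since $|e^{\lambda s}|\le\exp(\sigma_ss+s^{1/2}|\lambda|^{1/3})$ on and between the two curves.

The new contour contains the segment $\lambda=\sigma_s+iy$, $|y|\le\sigma_s$. On it $\operatorname{Re}(\log F)''\ge c_0\sigma_s^{-5/3}$, so that

$$
|e^{\lambda s}F(\lambda)|\le e^{\sigma_ss}F(\sigma_s)\exp(-c_0y^2\sigma_s^{-5/3}).
$$

We rescale $y$ by $\sigma_s^{5/6}$ and use dominated convergence. For $j=0,1$ the segment then contributes

$$
(1+o(1))\,\frac{3}{2\sqrt{\pi\kappa}}\,\sigma_s^{j+5/6}\,e^{\sigma_ss}F(\sigma_s)\tag{7.4}
$$

to $H^{(j)}(s)$.

In the right half-plane, $\operatorname{Re}\lambda^{1/3}$ increases with $\operatorname{Re}\lambda$ and with $|\operatorname{Im}\lambda|$. Further, $\operatorname{Re}(1+i)^{1/3}>1.08$. On the rest of the contour we therefore have $\operatorname{Re}\lambda^{1/3}\ge\sigma_s^{1/3}+0.06\,|\lambda|^{1/3}$. By Lemma 7.2, this part contributes at most $\exp(\sigma_ss-(\kappa+c_0)\sigma_s^{1/3})$, which is negligible compared with (7.4).

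Consequently $H(s)>0$ for small $s>0$, and

$$
\frac{H'(s)}{H(s)}\sim\sigma_s,\qquad\log H(s)\sim-\frac{2\kappa}{3}\sigma_s^{1/3}.
$$

These are the relations (2.2). $\square$

### 7.3 Proof of Lemma 3.2

Choose discs $X_c\supset\overline\omega_c$ and $X_o\supset\overline\omega_o$ which still satisfy (G). Choose $b_0\in(1,3/2)$ so close to $1$ that the pairs $(x/b,x'/b)$, for $x\in X_c$, $x'\in X_o$ and $1\le b\le b_0$, lie in a compact parameter set as in Section 7.2. The distance between $x$ and $x'$ in $\Omega_b=\{|x|>b\}$ is $d_b=b\,d(x/b,x'/b)$. It satisfies

$$
\partial_bd_b=\varphi(x/b,x'/b)\in[c_0,\pi].\tag{7.5}
$$

Let $W_b(\tau)$ be the forward fundamental solution of the Dirichlet wave equation in $\Omega_b$. By (G) and finite speed of propagation, we may replace $\Omega$ by $\Omega_1$. Finite speed and (7.5) also show that $W_{b_0}$ vanishes for $\tau<d(x,x')+c_0(b_0-1)$. For small $\delta$ it thus suffices to compute $W_1-W_{b_0}$.

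The Laplace transform of $W_b$ is the Green's function of $\lambda^2-\Delta$. Separation of variables gives

$$
G_b=\frac1{2\pi}\sum_{j\in\mathbb Z}e^{ij\theta}K_j(\lambda\rho_>)\Big[I_j(\lambda\rho_<)-\frac{I_j(\lambda b)}{K_j(\lambda b)}K_j(\lambda\rho_<)\Big],
$$

where $\rho_<$ and $\rho_>$ are the smaller and the larger of $\rho,\rho'$. By the Wronskian relation, the $b$-derivative of $I_j(\lambda b)/K_j(\lambda b)$ is $1/(bK_j(\lambda b)^2)$. Writing $F_b,H_b$ for the functions $F,H$ with parameters $(\rho/b,\rho'/b,\theta)$, we obtain

$$
G_1-G_{b_0}=\int_1^{b_0}e^{-\lambda d_b}F_b(b\lambda)\,\frac{db}b .\tag{7.6}
$$

Let $g$ and $g'$ be test functions supported in $X_c$ and $X_o$, and set $w(\tau)=((W_1-W_{b_0})(\tau)g',g)$. This function is continuous and $|w(\tau)|\le C\tau$. So its Laplace transform $\hat w$ is bounded for $\operatorname{Re}\lambda\ge1$.

The function $e^{-\varepsilon\sqrt\lambda}$ is the Laplace transform of a probability density on $(0,\infty)$, which concentrates at $0$ as $\varepsilon\to0$. Hence

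$$
w(\tau)=\lim_{\varepsilon\to0}\frac1{2\pi i}\int_{\operatorname{Re}\lambda=L^{3/2}}e^{\lambda\tau-\varepsilon\sqrt\lambda}\,\hat w(\lambda)\,d\lambda .
$$

The factor $e^{-\varepsilon\sqrt\lambda}$ permits us to move the contour to $\Gamma$. There we insert (7.6), noting that $b\Gamma$ lies to the right of $\Gamma$. If $\tau<d(x,x')+\delta_1$ on the supports of $g$ and $g'$, dominated convergence allows us to set $\varepsilon=0$. We substitute $b\lambda$ for $\lambda$ and deform $b\Gamma$ back to $\Gamma$, which is possible since $b_0\delta_1L<c_1$. This gives

$$
k(\tau,x,x')=\int_1^{b_0}H_b\Big(\frac{\tau-d_b}{b}\Big)\frac{db}{b^2}\qquad\text{for }\tau<d(x,x')+\delta,
$$

where $\delta\le\min\{\delta_1,c_0(b_0-1)\}$.

Lemma 7.3 now yields continuity, the bounds on the $\tau$-derivatives and, after decreasing $\delta$, positivity. The family $s\mapsto H_b(s/b)$ is flat of type $\sqrt b\,B(x/b,x'/b)$. By (7.5), Lemma 2.1 applies with $\iota=b$, $g_b=d_b-d$ and $d\nu=b^{-2}db$. It shows that $s\mapsto k(d+s,x,x')$ is flat of type $B(x,x')$. $\square$
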